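# The Cost of Approximate Privacy in Sparse Reward Estimation Does Not Grow with the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models for reinforcement learning from human feedback (RLHF) are fitted to sensitive comparisons, often with far more features than samples. When only $s$ of the $d$ features matter, the squared error caused by $(\varepsilon,\delta)$-differential privacy (DP) has long been thought to be of order $(s\log d)^2/(n\varepsilon)^2$. We show that this is false and determine the true cost. In the Bradley–Terry–Luce (BTL) model with bounded sub-Gaussian features and inverse-polynomial $\delta$, the minimax risk is, up to constants,
$$\min\Big\{1,\ \frac{s\log d}{n}+\frac{s^2+s\log^2(1/\delta)}{n^2\varepsilon^2}\Big\}$$
under both Sample-DP and Label-DP. Once $s\ge\log^2(1/\delta)$, privacy therefore costs no more than it would if the relevant features were known in advance. For sparse Gaussian mean estimation and linear regression, we determine the rate for every $\delta\le n^{-2}$. The same formula holds for BTL up to a factor of at most $O(\log\log d)$. The upper bound uses a new layered exponential mechanism. We also give a linear-time estimator whose privacy cost is free of $d$.

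## 1 Introduction

RLHF aligns a language model by first learning a reward function from pairwise comparisons. The prompts and preferences in these comparisons can reveal much about the people who supplied them, so it is natural to train the reward model with differential privacy. For a dense model, the resulting error is polynomial in the number of features $d$ [2].

Ding, Lei, Zhang, Liu and Wang [1] replace this dependence by a dependence on the sparsity $s$. They obtain the Sample-DP rate up to logarithmic factors. Under Label-DP, their upper and lower bounds on the privacy cost differ by a factor of about $n$, and they ask whether randomized response can be improved.

Behind this question lies a basic problem of private statistics. Without privacy, searching among $d$ features multiplies the error by $\log d$. Since the work of Cai, Wang and Zhang [3], the search has been believed to multiply the privacy cost by $\log^2d$. Their algorithms pay this factor, and lower bounds containing it were stated in [3, 5]. However, the 2026 correction [4] of [3] proves a much weaker sparse lower bound for the usual values of $\delta$. The rate is thus unknown even for a sparse Gaussian mean.

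> **How much does privacy cost when the relevant features are unknown, and does protecting only the labels make it cheaper?**

Write $\ell=\log d$, $L=\log(1/\delta)$ and
$$\Psi=\min\{L^2,\ L\ell,\ s\ell^2\}.$$

**Table 1.** The privacy term of the squared $\ell_2$ error, multiplied by $n^2\varepsilon^2$.

| Work | Setting | Upper bound | Lower bound |
|---|---|---|---|
| [1] | BTL, Label-DP | $\widetilde O(ns)$ | $s$ |
| [1] | BTL, Sample-DP | $\widetilde O(s^2)$ | $\widetilde\Omega(s^2)$ |
| [3, 4] | Mean, linear regression | $s^2\ell^2L\,\mathrm{polylog}(n)$ | $\min\{s\ell,L\}^2$ |
| **This work** | BTL, either notion, $\delta\ge d^{-O(1)}$ | $s^2+sL^2$ | $s^2+sL^2$ |
| **This work** | BTL, either notion, all $\delta\le n^{-2}$ | $(s^2+s\Psi)\log\log d$ | $s^2+s\Psi$ |
| **This work** | Mean, linear regression, all $\delta\le n^{-2}$ | $s^2+s\Psi$ | $s^2+s\Psi$ |

Our contributions are the following.

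- **A privacy cost free of the dimension.** We give a Sample-DP estimator whose privacy term is at most $O((s^2+sL^2)/(n\varepsilon)^2)$ for every $d$. It needs no minimum signal strength and no knowledge of the feature distribution. This rules out a lower bound of order $(s\log d)^2/(n\varepsilon)^2$, even when $d=n$.
- **Minimax optimality.** We prove matching lower bounds that hold even under Label-DP. Thus randomized response can be improved substantially, but for the usual values of $\delta$ labels cost as much to protect as whole records. In the two Gaussian models the bounds match at every $\delta\le n^{-2}$.
- **A linear-time estimator.** The optimal estimator is not computationally efficient. A second estimator runs in time $O(nd)$ and is within a factor $O(L)$ of optimal when $s\ge L^2$.

## 2 Related Work

**Private reward learning.** Chowdhury, Zhou and Natarajan [2] study dense BTL models under local and central Label-DP. Yao, He and Gastpar [6] give non-private rates for sparse preference learning. The closest work on rewards is [1]. We use its model, with the upper bound on the covariance strengthened to a sub-Gaussian tail bound.

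**Private sparse estimation.** The estimators of [1, 3, 5] select coordinates by peeling, which pays $\log d$ for each selection. Steinke and Ullman [7] show that this is necessary for general top-$k$ selection. Their instances have dense means, so their bound does not apply here. Thakurta and Smith [8] release a support through its stability, which requires the nonzero coefficients to be large. Gu and Cai [9] study private exact support recovery. In estimation, many coefficients may lie near any threshold, and the support need not be stable.

Under pure DP, the order $(s\log d)^2/(n\varepsilon)^2$ is the familiar covering and packing rate [10, 4], and efficient algorithms are studied in [11, 12]. Our formula contains this endpoint, but our contribution concerns $\delta>0$.

**Techniques we build on.** Restricting the exponential mechanism [13] to a data-dependent set and validating it by propose-test-release [14] is due to Brown et al. [15]. Thresholding to avoid dependence on a domain size appears in [16, 17]. Our layers are inspired by the iterative correction of a shrinking set of errors in [18]. The outer loop is forward greedy descent [19], and the fast estimator uses the bounded noise of Dagan and Kur [20]. The lower bounds adapt the dense fingerprinting and score arguments of [21, 5] and the coupling arguments of [22, 4]. The new ingredient is a sum of monotone penalties that keeps the exponential mechanism away from the boundary of its data-dependent support.

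## 3 Preliminaries

A record consists of a prompt, two responses and a preference $y\in\{0,1\}$. Let $x\in\mathbb R^d$ be the difference between the feature vectors of the two responses. The **BTL** model with a linear reward is
$$\Pr[y=1\mid x]=\sigma(\langle x,\theta^*\rangle),\qquad \sigma(p)=1/(1+e^{-p}).$$
We observe $n$ independent records. Throughout, $\|\cdot\|$ is the Euclidean norm.

**Assumption 3.1.**

(a) $\theta^*\in\Theta=\{\theta:\|\theta\|_0\le s,\ \|\theta\|\le B\}$.

(b) For every unit vector $v$ and every $p\ge0$, we have $\mathbb E\langle v,x\rangle^2\ge\mu$ and $\Pr[|\langle v,x\rangle|>p]\le2e^{-p^2/\gamma}$.

(c) $\|x\|_\infty\le1$.

We also treat two Gaussian models, both with $\theta^*\in\Theta$.

- **Linear regression.** Here $x\sim N(0,\Sigma)$ satisfies (b), $\Sigma$ is unknown, and $y\mid x\sim N(\langle x,\theta^*\rangle,1)$.
- **Mean estimation.** A record is a vector $y\sim N(\theta^*,I_d)$, which we regard as a label with no features.

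**Definition 3.2 (Differential privacy).** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$ for all events $O$ and all adjacent $D,D'$. Under **Sample-DP**, adjacent datasets differ in one record. Under **Label-DP**, they differ in one label.

Sample-DP implies Label-DP. We assume throughout that
$$d\ge n\ge3,\qquad 1\le s\le\sqrt d,\qquad 0<\varepsilon\le1,\qquad 0\le\delta\le n^{-2},$$
with $L=\infty$ when $\delta=0$. The constants $c,C$ and those in $\lesssim,\asymp$ depend only on $B,\mu,\gamma$.

We write $\|g\|_{(q)}$ for the Euclidean norm of the $q$ entries of $g$ that are largest in magnitude. We set $\mathrm{clip}_b(p)=\max\{-b,\min\{p,b\}\}$ and $\mathrm{tail}_b(p)=p-\mathrm{clip}_b(p)$.

## 4 Optimal Private Sparse Estimation

We prove upper bounds under Sample-DP and lower bounds under Label-DP, so each bound applies to both notions. The proofs are in Appendix B.

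### 4.1 Sample-DP

At a current iterate $\theta$, we turn each record into a pair $(x,r)$ with $|r|\le1$:

| Model | Pair $(x,r)$ |
|---|---|
| BTL | $(x,\ y-\sigma(\langle x,\theta\rangle))$ |
| Linear regression | $(x,\ \mathrm{sign}(y-\langle x,\theta\rangle))$ |
| Mean estimation | $(y-\theta,\ 1)$ |

In each case $g=\mathbb E[xr]$ is the negative gradient of a convex population loss. It therefore suffices to find, privately, a sparse direction that correlates with $g$.

**Definition 4.1.** Let $K\ge1$ and $0<R\le K$. The pair is *$(K,R)$-tame* if $\|g\|\le KR$ and, for all unit $v$ and all $b\ge0$,
$$\Pr[|\langle v,x\rangle|>b]\le2e^{-b^2/K},\qquad \big|\mathbb E[\mathrm{tail}_b(\langle v,x\rangle)\,r]\big|\le Ke^{-b^2/K}R.\tag{1}$$
In the Gaussian models we also require the second inequality with $|\langle v,g\rangle|$ in place of $R$.

A *direction finder* with parameters $(q,R)$ maps a batch of $m$ pairs to a vector $v$ with $\|v\|\le1$ and $\|v\|_0\le16q$. It *succeeds* if both of the following hold:

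1. Either $v=0$ or $\langle v,g\rangle\ge R/20$.
2. If $\|g\|_{(q)}\ge R$, then $v\ne0$.

Lemma A.3 supplies a curvature constant $\mu'$, a smoothness constant $\gamma'$ and a tameness constant $K$.

> **Algorithm 1: Private greedy descent**
>
> Set $\theta=0$ and $M=\lceil6400(\gamma'/\mu')^2\rceil+1$. Reserve a separate batch for each call below, of the size that the finder requires. Let $I$ be the largest number of stages that $n$ records allow.
>
> For $i=0,\dots,I-1$:
> 1. Set $\alpha_i=B2^{-i}$ and $R=\mu'\alpha_i/4$.
> 2. For $j=0,\dots,M-1$, run the finder at $\theta$ with parameters $(2s\cdot17^j,R)$. If it returns $v=0$, leave this inner loop. Otherwise set $\theta\leftarrow\theta+Rv/(20\gamma')$.
> 3. Replace $\theta$ by a nearest point of $\Theta$.
>
> Output $\theta$.

Since $\|g\|\le KR$, only $O(q)$ coordinates of $g$ have size comparable to $R/\sqrt q$ or larger. An exponential mechanism confined to these coordinates would pay for $e^{O(q)}$ candidates, whatever $d$ is. But this set of coordinates is private. The mechanism may use a coordinate that is about to leave the set only with probability about $\delta$.

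A single penalty cannot ensure this. At the target sample size, one bad coordinate can be charged only about $\sqrt q+L$ in log-weight, while the entropy of the candidates is of order $q$. We therefore use several layers of penalties. Each layer reduces the number of bad coordinates, which reduces the entropy that the next layer must overcome.

**Step 1: Candidates and layers.** Set
$$\tau=\frac{R}{5\sqrt q},\quad \Lambda=\min\{L,q\ell\},\quad k=\Big\lceil\frac{\Lambda}{25K^2\ell}\Big\rceil,\quad \nu=\frac qk\ge1,\quad J=1+\Big\lceil\tfrac38\log_2\nu\Big\rceil.$$
The candidates are $\mathcal Z=\{z\in\mathbb Z^d:\|z\|^2\le16q\}$. Informally, $z$ claims that $g_j/(\tau z_j)\ge1$ on its support. Write $u\sqsubseteq z$ if $u$ is obtained by setting some coordinates of $z$ to zero.

Put $k_0=16q$, and let $b_0\ge1$ be a large constant depending on $K$. Layer $t$ has the following parameters.

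| Layer | Size $k_t$ | Weight $w_t$ | Clipping level $b_t$ |
|---|---|---|---|
| $1\le t<J$ | $16q\,4^{-t}$ | $1/(4t^2)$ | $b_0\sqrt t$ |
| $t=J$, BTL | $k$ | $1/2$ | $\min\{\sqrt k,\ b_0\sqrt J\}$ |
| $t=J$, Gaussian models | $k$ | $1/2$ | $b_0$ |

Let $\xi_t=w_t/6$, $\beta_0=1$ and $\beta_t=\beta_{t-1}-3\xi_t$. Since $\sum_tw_t\le1$, every $\beta_t$ lies in $[1/2,1]$.

**Step 2: Penalties.** The test vectors of layer $t$ are
$$\mathcal U_t=\{u\in\mathcal Z:\ \|u\|_0\le\lceil k_t\rceil,\ \|u\|^2\ge k_t\}.$$
With $\bar u=u/\|u\|$, define
$$T_t(u)=\frac1{m\tau}\sum_{i=1}^m\mathrm{clip}_{b_t}(\langle\bar u,x_i\rangle)\,r_i,\qquad \lambda_t=\frac{\varepsilon w_tm\tau}{16b_t},\qquad h_t=\lambda_t\xi_t\sqrt{k_t}.$$
The penalty of layer $t$ is
$$F_t(z)=\lambda_t\max_{u\in\mathcal U_t,\ u\sqsubseteq z}\big[(\beta_{t-1}-\xi_t)\|u\|-T_t(u)\big]_+,$$
where an empty maximum is zero.

**Step 3: Testing and sampling.** Call a batch *regular* if there is a vector $a\in\mathbb R^d$, its *witness*, such that at most $180K^2q$ coordinates have $|a_j|\ge1/2$ and
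$$|T_t(u)-\langle\bar u,a\rangle|\le\xi_t\max\{\sqrt{k_t},\ |\langle\bar u,a\rangle|\}\qquad\text{for all }t\text{ and }u\in\mathcal U_t.\tag{2}$$
Let $\mathrm{dist}(D)$ be the Hamming distance from the batch $D$ to the nearest irregular batch. Put $C_1=\log(88K^2)$ and $A=16C_1+34\Lambda/q$.

> **Algorithm 2: Layered exponential mechanism**
>
> 1. If $L\le q\ell$, return $0$ unless $\mathrm{dist}(D)+\mathrm{Lap}(2/\varepsilon)>1+2L/\varepsilon$. In this case, call $z$ *admissible* when $F_J(z)<h_J$.
> 2. If $L>q\ell$, skip the test and call every $z\in\mathcal Z$ admissible.
> 3. Sample an admissible $z$ with probability proportional to
> $$\omega_D(z)=\exp\Big(A\|z\|^2-\sum_{t=1}^JF_t(z)\Big).$$
> 4. Return $z/(4\sqrt q)$ if $\|z\|^2\ge8q$, and return $0$ otherwise.

The zero vector is always admissible. We set $\omega_D(z)=0$ for inadmissible $z$.

**Proposition 4.2.** There is a constant $C_K$ with the following property. Suppose $R\le K$ and
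$$n\ge m\ge C_K\Big(\frac{q\ell}{R^2}+\frac{q+b_J\Lambda\sqrt{q/k}}{\varepsilon R}\Big).\tag{3}$$
Then Algorithm 2 is $(\varepsilon,\delta)$-DP with respect to replacing one pair. On i.i.d. $(K,R)$-tame pairs, it succeeds with probability at least $1-3n^{-2}$.

**Theorem 4.3 (Upper bound).** Algorithm 1, with Algorithm 2 as its finder, is $(\varepsilon,\delta)$-Sample-DP. For every $\theta^*\in\Theta$, its output satisfies
$$\mathbb E\|\hat\theta-\theta^*\|^2\lesssim\min\Big\{1,\ \frac{s\ell}{n}+\frac{s^2+\chi s\Psi}{n^2\varepsilon^2}\Big\}.$$
Here $\chi=1$ in the two Gaussian models, and $\chi=\min\{1+L/\ell,\ \log(e+s\ell/L)\}$ in the BTL model.

**Remark 4.4.** We always have $\chi\Psi\le2L^2$, so for $\delta>0$ the privacy term is bounded independently of $d$. The factor $\chi$ is constant when $L\lesssim\ell$ or $L\gtrsim s\ell$. If $L\le s/\ell^2$, then $\chi\Psi\le L\ell\log(e+s\ell/L)\lesssim s$, and $\chi$ has no effect. In all other cases $\chi\le\log(e+\ell^3)$.

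A simpler finder, which adds bounded noise to the empirical gradient and thresholds it, gives a fast estimator.

**Theorem 4.5 (Linear time).** In the BTL model with $\delta>0$, there is an $(\varepsilon,\delta)$-Sample-DP estimator that uses $O(nd)$ arithmetic operations, evaluations of $\sigma$ and scalar noise draws, and satisfies
$$\mathbb E\|\hat\theta-\theta^*\|^2\lesssim\frac{s\ell}{n}+\frac{(s^2+sL^2)\,L}{n^2\varepsilon^2}.$$

### 4.2 Label-DP

A Label-DP estimator may use the features without restriction. The next result shows that this does not improve on Theorem 4.3, apart from possibly the factor $\chi$.

**Theorem 4.6 (Lower bound).** Fix any of the three models and any feature distribution allowed in Section 3. Every $(\varepsilon,\delta)$-Label-DP estimator satisfies
$$\sup_{\theta^*\in\Theta}\mathbb E\|\hat\theta-\theta^*\|^2\gtrsim\min\Big\{1,\ \frac{s\ell}{n}+\fr{s^2+s\Psi}{n^2\varepsilon^2}\Big\}.\tag{4}$$

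Combining Theorems 4.3 and 4.6 with Remark 4.4 gives the minimax risk.

**Corollary 4.7.** Under either privacy notion, the minimax risk has order
$$\min\Big\{1,\ \frac{s\log d}{n}+\frac{s^2+s\min\{\log^2(1/\delta),\ \log(1/\delta)\log d,\ s\log^2d\}}{n^2\varepsilon^2}\Big\}$$
in the following cases:

- Gaussian mean estimation and linear regression, for every $\delta\le n^{-2}$;
- the BTL model, whenever $L\lesssim\ell$, $L\le s/\ell^2$ or $L\gtrsim s\ell$.

In the remaining BTL cases, this expression is correct within a factor $O(\log(e+\log d))$.

**Remark 4.8.** Take $\delta=n^{-2}$, $s\asymp n^{1/4}$ and $\varepsilon=n^{-1/2}$. The minimax risk is then of order $n^{-1/2}$ for every $d$ between $n$ and $\exp(n^{1/4})$. A lower bound of order $(s\log(d/s))^2/(n\varepsilon)^2$ would give $n^{-1/2}\log^2d$, so it cannot hold on $\Theta$. The proof in [1] imports a bound of this form from [5]. The theorem stated in [1] suppresses logarithms, and in that form it agrees with ours.

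## 5 Conclusion

For the usual values of $\delta$, not knowing the support costs a factor $\log d$ in statistical error. In the privacy term it costs only an additive $s\log^2(1/\delta)/(n\varepsilon)^2$. Whenever $n\varepsilon^2\gtrsim(s+\log^2(1/\delta))/\log d$, privacy changes the risk by at most a constant factor. These conclusions hold whether we protect labels or whole records. It remains open whether the last factor $\log(1/\delta)$ in Theorem 4.5 can be removed in polynomial time.

## A Supporting Lemmas and Facts

**Fact A.1 (Bernstein's inequality [23, Theorem 2.10]).** Suppose $\mathbb E|Y|^j\le\varsigma^2j!/2$ for all integers $j\ge2$. Then the mean $\bar Y$ of $m$ independent copies of $Y$ satisfies
$$|\bar Y-\mathbb EY|\le\varsigma\sqrt{2h/m}+h/m$$
with probability at least $1-2e^{-h}$.

**Fact A.2 (Bounded noise [20]).** Let $\varepsilon\le1$, $0<\delta\le1/2$ and $\Delta>0$, and let $p\ge L^2$ be an integer. There is a distribution on $[-H,H]$, with $H=O(\Delta\sqrt{pL}/\varepsilon)$, such that adding independent draws from it to $p$ queries of sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP.

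**Lemma A.3.** In each model there are constants $0<\mu'\le\gamma'$ and $K\ge1$, and a convex function $\mathcal L$ with $g=-\nabla\mathcal L(\theta)$, such that the following hold. Write $\Delta=\|\theta-\theta^*\|$.

1. We have $\nabla^2\mathcal L\preceq\gamma'I$ and $\mathcal L(\theta)-\mathcal L(\theta^*)\ge\mu'\Delta\min\{\Delta,B\}$.
2. If $0<\alpha\le B$ and $\Delta\le\gamma'\alpha/\mu'$, then the pair at $\theta$ is $(K,\mu'\alpha/4)$-tame.

*Proof.* Part 1 gives $\|g\|\le\gamma'\Delta$. The first inequality in (1) follows from Assumption 3.1(b), or from $\Delta\lesssim1$ in the mean model. It remains to prove part 1 and to bound the clipping bias. Let $U=\langle v,x\rangle$ for a unit vector $v$.

*BTL.* Take the population logistic loss. Its Hessian $\mathbb E[\sigma'(\langle x,\theta\rangle)xx^\top]$ is bounded above. For $\|\theta\|\le2B$ and a large constant $p$, Cauchy–Schwarz gives
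$$\mathbb E[\sigma'(\langle x,\theta\rangle)U^2]\ge\sigma'(p)\Big(\mu-\sqrt{\mathbb EU^4\cdot\Pr[|\langle x,\theta\rangle|>p]}\Big)\ge\sigma'(p)\mu/2.$$
This proves part 1 for $\Delta\le B$, and convexity along rays from $\theta^*$ extends it to all $\Delta$. Since $|\mathbb E[r\mid x]|\le|\langle x,\theta^*-\theta\rangle|$, the bias is at most
$$C\Delta\big(\mathbb E\,\mathrm{tail}_b(U)^2\big)^{1/2}\lesssim e^{-b^2/(2\gamma)}\Delta.$$

*Linear regression.* Let $Z=y-\langle x,\theta\rangle$ and take
$$\mathcal L(\theta)=\mathbb E|Z|=\sqrt{2/\pi}\,\big(1+(\theta-\theta^*)^\top\Sigma(\theta-\theta^*)\big)^{1/2}.$$
Part 1 follows from this formula. Given $U$, the variable $Z$ is Gaussian with mean $U\,\mathrm{Cov}(U,Z)/\mathbb EU^2$ and variance at least $1$. Hence $|\mathbb E[r\mid U]|\le|U\,\mathrm{Cov}(U,Z)|/\mu$. Moreover, $\langle v,g\rangle=\sqrt{2/\pi}\,\mathrm{Cov}(U,Z)/\sqrt{\mathbb EZ^2}$ and $\mathbb EZ^2\lesssim1$. By Cauchy–Schwarz, the bias is at most $Ce^{-b^2/(2\gamma)}|\langle v,g\rangle|$.

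*Mean estimation.* Take $\mathcal L=\Delta^2/2$. Here $U\sim N(\langle v,g\rangle,1)$. As a function of its mean, $\mathbb E\,\mathrm{tail}_b(U)$ vanishes at zero and has derivative $\Pr[|U|>b]$. The mean is bounded, so the bias is at most $Ce^{-b^2/C}|\langle v,g\rangle|$.

In all three cases, a large enough constant $K$ gives part 2. ∎

## B Main Proofs

### B.1 Proof of Proposition 4.2

Constants in this proof depend only on $K$, and $C_K$ is chosen last. Condition (3) gives $q\le m\le d$. We also have $\Lambda\ge\log n$ and
$$(k-1)\ell\le\Lambda,\qquad k-1\le q/(25K^2).\tag{5}$$

**The penalties are large enough.** We claim that for any prescribed constant $C_2$, a large enough $C_K$ gives
$$h_t\ge C_2\,(t\,k_{t-1}+\Lambda)\qquad(1\le t\le J).\tag{6}$$
By the definitions and (3),
$$h_t=\varepsilon m\tau\,\frac{w_t^2\sqrt{k_t}}{96b_t},\qquad \varepsilon m\tau\ge\frac{C_K}5\Big(\sqrt q+\frac{b_J\Lambda}{\sqrt k}\Big).$$
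The choice of $J$ gives $\nu^{3/8}\le2^{J-1}\le2\nu^{3/8}$.

For $1\le t<J$, it follows that $\sqrt{k_t/k}=4\cdot2^{-t}\sqrt\nu\ge2^{t/3}$. In particular every $k_t$ is at least $1$, and
$$\frac{96b_t}{w_t^2}\cdot\frac{tk_{t-1}+\Lambda}{\sqrt{k_t}}\lesssim t^{9/2}\Big(t2^{-t}\sqrt q+2^{-t/3}\frac{\Lambda}{\sqrt k}\Big)\lesssim\sqrt q+\frac\Lambda{\sqrt k}.$$

For $t=J$, use $k_{J-1}\le16q\nu^{-3/4}$, $b_J\le b_0\sqrt J$ and $J\lesssim\log(e\nu)$:
$$\frac{96b_J}{w_J^2}\cdot\frac{Jk_{J-1}+\Lambda}{\sqrt k}\lesssim J^{3/2}\nu^{-1/4}\sqrt q+\frac{b_J\Lambda}{\sqrt k}\lesssim\sqrt q+\frac{b_J\Lambda}{\sqrt k}.$$
Since $b_J\ge1$, this proves (6).

**Penalties detect weak coordinates.** Fix a regular batch with witness $a$. For $0\le t\le J$, define the *weak part* $z^{(t)}\sqsubseteq z$ by keeping exactly the nonzero coordinates with $a_j/z_j<\beta_t$. We use three properties.

- **(P1)** If $z'\sqsubseteq z$, then $F_t(z')\le F_t(z)$ for every $t$. In particular, $z'$ is admissible if $z$ is.
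- **(P2)** If $z^{(t-1)}=0$, then $F_t(z)=0$.
- **(P3)** If $\|z^{(t)}\|^2\ge k_t$, then $F_t(z)\ge h_t$.

Property (P1) is immediate from the definition. For the other two, note that both maps $p\mapsto p\pm\xi_t\max\{\sqrt{k_t},|p|\}$ are increasing, and that $\|u\|\ge\sqrt{k_t}$ on $\mathcal U_t$.

In (P2), every test vector $u\sqsubseteq z$ has $\langle\bar u,a\rangle\ge\beta_{t-1}\|u\|$. Then (2) gives $T_t(u)\ge(\beta_{t-1}-\xi_t)\|u\|$, so the penalty vanishes.

In (P3), let $u$ keep $\lceil k_t\rceil$ nonzero coordinates of $z^{(t)}$, or all of them if there are fewer. The entries are integers, so $u\in\mathcal U_t$. Since $\langle\bar u,a\rangle<\beta_t\|u\|$, condition (2) gives
$$T_t(u)\le(\beta_t+\xi_t)\|u\|=(\beta_{t-1}-2\xi_t)\|u\|.$$
Thus $F_t(z)\ge\lambda_t\xi_t\|u\|\ge h_t$.

**Counting admissible vectors.** Let $N_t$ be the number of admissible $z$ with $\|z\|^2\le k_{t-1}$. We claim that
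$$\log N_t\le C_1tk_{t-1}+32\Lambda.\tag{7}$$
Integer vectors satisfy $\|z\|_1\le\|z\|^2$. If $L>q\ell$, then $N_t\le(2d+1)^{16q}\le e^{32\Lambda}$.

Otherwise, let $S=\{j:|a_j|\ge1/2\}$. By (P3), an admissible $z$ has $\|z^{(J)}\|^2\le k-1$. Every nonzero coordinate of $z$ outside $S$ belongs to $z^{(J)}$. By (5), there are therefore at most $(2d+1)^{k-1}\le e^{2\Lambda}$ choices outside $S$.

For $p\ge1$, the number of integer vectors on $S$ with $\ell_1$ norm at most $p$ is at most
$$2^{\lfloor p\rfloor}\binom{|S|+\lfloor p\rfloor}{\lfloor p\rfloor}\le\big(2e(1+|S|/p)\big)^p.$$
For $p=k_{t-1}=16q\,4^{1-t}$ and $|S|\le180K^2q$, the base is at most $(88K^2)^t$. This proves (7).

**The sample avoids the boundary.** Define
$$E_t=\{z\text{ admissible}:\ \|z^{(t-1)}\|^2\le k_{t-1},\ F_t(z)\ge h_t-1\}.$$
For $z\in E_t$, delete its weak part to get $z'=z-z^{(t-1)}$. By (P1) no penalty increases, and by (P2) we have $F_t(z')=0$. Hence
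$$\omega_D(z)\le\omega_D(z')\exp(Ak_{t-1}+1-h_t).$$
The deleted part is itself admissible, by (P1). So each $z'$ arises from at most $N_t$ elements of $E_t$. Summing over $E_t$ and dividing by the total weight gives
$$\Pr[E_t]\le N_t\exp(Ak_{t-1}+1-h_t)\le8^{-t}e^{-2\Lambda}.$$
The last step uses (7), the bound $Ak_{t-1}\le16C_1k_{t-1}+544\Lambda$, and (6) with $C_2$ large.

Now suppose that an admissible $z$ lies in no $E_t$. Initially $\|z^{(0)}\|^2\le k_0$. Whenever $\|z^{(t-1)}\|^2\le k_{t-1}$, we must have $F_t(z)<h_t-1$, and then (P3) gives $\|z^{(t)}\|^2<k_t$. By induction, on every regular batch the sampling step satisfies
$$\Pr\big[F_J(z)<h_J-1\ \text{ and }\ \|z^{(J)}\|^2\le k-1\big]\ge1-\tfrac14e^{-2\Lambda}.\tag{8}$$

**Privacy.** Replacing one pair changes $T_t(u)$ by at most $2b_t/(m\tau)$. It therefore changes $F_t(z)$ by at most $\varepsilon w_t/8$, and $\sum_tF_t(z)$ by at most $\varepsilon/8$. If $L>q\ell$, the algorithm is an ordinary exponential mechanism and is $(\varepsilon/4,0)$-DP.

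Suppose $L\le q\ell$, so that $\Lambda=L$, and let $D,D'$ be adjacent. If either batch is irregular, both have $\mathrm{dist}\le1$. Each then passes the test with probability at most $\delta/2$. The two output laws are within total variation $\delta/2$, which suffices.

Suppose both batches are regular, and let $W,W'$ be their total weights. If $F_J(z)<h_J-1$ under one batch, then $z$ is admissible under both, and its two weights agree within a factor $e^{\varepsilon/8}$. Applying (8) to each batch gives, for every $O\subseteq\mathcal Z$,
$$\omega_D(O)\le e^{\varepsilon/8}\omega_{D'}(O)+\tfrac\delta4W,\qquad (1-\tfrac\delta4)W'\le e^{\varepsilon/8}W.$$
Consequently
$$\frac{\omega_D(O)}W\le\frac{e^{\varepsilon/4}}{1-\delta/4}\cdot\frac{\omega_{D'}(O)}{W'}+\frac\delta4\le e^{\varepsilon/4}\frac{\omega_{D'}(O)}{W'}+\delta.$$
The test is $(\varepsilon/2,0)$-DP, so composition proves privacy.

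**Random batches are far from irregular.** Take the empirical witness $a=\frac1{m\tau}\sum_ix_ir_i$. For a unit vector $v$, let $Y=\mathrm{tail}_b(\langle v,x\rangle)\,r$. By (1),
$$\Pr[|Y|>p]\le2e^{-(b+p)^2/K}\le2e^{K/4-b^2/K}e^{-p}.$$
Thus Fact A.1 applies with $\varsigma^2=4e^{K/4-b^2/K}$. Also, (3) gives $\ell/(m\tau^2)\le25/C_K$.

First take $b=0$ and $h=5\ell$, and let $v$ range over the coordinate vectors. Except with probability $2d^{-4}$,
$$\|a-g/\tau\|_\infty\le1/8.\tag{9}$$
Then $|a_j|\ge1/2$ implies $|g_j|\ge3\tau/8$. Since $\|g\|\le5K\tau\sqrt q$, this holds for at most $180K^2q$ coordinates.

Next take $v=\bar u$ with $u\in\mathcal U_t$, and $b=b_t$. Then $\langle\bar u,a\rangle-T_t(u)=\bar Y/\tau$. There are at most $d$ layers, and $|\mathcal U_t|\le(9d\sqrt q)^{2k_t}\le d^{7k_t}$. Use Fact A.1 with $h=12k_t\ell$. Except with probability $2d^{-4}$, simultaneously for all $t$ and $u$,
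$$\frac{|\bar Y-\mathbb EY|}{\tau\sqrt{k_t}}\lesssim e^{-b_t^2/(2K)}\sqrt{\frac\ell{m\tau^2}}+\tau\sqrt{k_t}\,\frac\ell{m\tau^2}.$$
For large $b_0$, the factors $e^{-b_t^2/(2K)}$ and $\tau\sqrt{k_t}$ are $O(2^{-t})$ when $t<J$. They are $O(1)$ when $t=J$. So the left side is at most $\xi_t/4$ once $C_K$ is large.

The bias $\mathbb EY$ falls into three cases, according to the clipping level.

- If $b_t=b_0\sqrt t$, use $\sqrt{q/k_t}\le4^t$ and (1). For large $b_0$,
$$\frac{|\mathbb EY|}{\tau\sqrt{k_t}}\le5K4^te^{-b_0^2t/K}\le\xi_t/4.$$
- If $t=J$ and $b_J=\sqrt k$ in the BTL model, then $|\langle\bar u,x\rangle|\le\sqrt k$, so $Y=0$.
- If $t=J$ in a Gaussian model, the stronger form of (1) and (9) give, for large $b_0$,
$$\frac{|\mathbb EY|}\tau\le Ke^{-b_0^2/K}\big(|\langle\bar u,a\rangle|+\sqrt k/8\big)\le\frac{\xi_J}4\max\{\sqrt k,|\langle\bar u,a\rangle|\}.$$

Hence, with probability at least $1-n^{-2}$, inequality (9) holds and (2) holds with half its tolerance.

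On this event, suppose $L\le q\ell$ and change at most $7L/\varepsilon$ pairs. By (6), each $T_t(u)$ moves by at most
$$\frac{14Lb_t}{\varepsilon m\tau}\le\frac{14L}{16h_t}\,\xi_t\sqrt{k_t}\le\tfrac12\xi_t\sqrt{k_t}.$$
The changed batch is regular with the same witness. Thus $\mathrm{dist}(D)>7L/\varepsilon$, and the test fails with probability at most $e^{-2L}/2$.

**Success.** We stay on this event and check the two requirements of Definition 4.1.

For the first, suppose the event in (8) holds and $\|z\|^2\ge8q$. By (9), each nonzero coordinate of $z-z^{(J)}$ satisfies
$$z_jg_j/\tau\ge z_j^2/2-|z_j|/8\ge3z_j^2/8.$$
Using (5) for the weak part, we obtain
$$\frac{\langle z,g\rangle}\tau\ge\frac38\cdot7q-\sqrt{k-1}\cdot5K\sqrt q\ge\frac{21}8q-q\ge q.$$
So $v=z/(4\sqrt q)$ satisfies $\langle v,g\rangle\ge\tau\sqrt q/4=R/20$.

For the second, suppose $\|g\|_{(q)}\ge R$. By (9), $\|a\|_{(q)}\ge4\sqrt q$. Keep the $q$ largest entries of $a$, scale them down to norm $4\sqrt q$, and round each toward zero. The resulting $z^\circ\in\mathcal Z$ has $\|z^\circ\|^2\ge9q$ and no weak coordinates. By (P2), it is admissible and has weight at least $e^{9Aq}$. By (7),
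$$\Pr[\|z\|^2<8q]\le N_1e^{-Aq}\le e^{-2\Lambda}.$$

The failure probabilities add up to at most $3n^{-2}$. ∎

### B.2 Proof of Theorem 4.3

Each record enters at most one call of the finder. The parameters of that call depend only on other records, and later steps post-process its output together with other records. The algorithm is therefore $(\varepsilon,\delta)$-Sample-DP.

Suppose stage $i$ starts at $\theta\in\Theta$ with $\Delta=\|\theta-\theta^*\|\le\alpha_i$. This holds for $i=0$. The excess loss is then at most $\gamma'\alpha_i^2/2$. As long as it stays below this value, Lemma A.3 gives $\Delta\le\gamma'\alpha_i/\mu'$, so the fresh pairs are $(K,R)$-tame.

By smoothness, a successful call with $v\ne0$ decreases the loss by at least
$$\frac R{20\gamma'}\cdot\frac R{20}-\frac{\gamma'}2\Big(\frac R{20\gamma'}\Big)^2=\frac{\mu'^2\alpha_i^2}{12800\,\gamma'}.$$
If all calls succeed, one of the $M$ calls must therefore return $0$. At that call $\|g\|_{(q)}<R$. By induction on $j$, we also have $\|\theta-\theta^*\|_0\le q=2s\cdot17^j$. Convexity gives
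$$\mu'\Delta\min\{\Delta,B\}\le\mathcal L(\theta)-\mathcal L(\theta^*)\le\langle g,\theta^*-\theta\rangle\le R\Delta.$$
Hence $\Delta\le\alpha_i/4$. Moving to a nearest point of $\Theta$ at most doubles the distance to $\theta^*$, so the next stage starts with $\Delta\le\alpha_{i+1}$.

It remains to count records. Every call has $q\lesssim s$, and its parameters satisfy
$$\Lambda^2/k\le\min\{\Lambda^2,25K^2\Lambda\ell\}\lesssim\Psi,\qquad k\le1+L/\ell,\qquad \nu\lesssim\max\{1,s\ell/L\}.$$
The last two bounds imply $b_J^2\lesssim\chi$. With $\kappa^2=s^2+\chi s\Psi$, stage $i$ thus needs $O(s\ell/\alpha_i^2+\kappa/(\varepsilon\alpha_i))$ records. These bounds grow geometrically in $i$, so the maximality of $I$ gives
$$n\lesssim\frac{s\ell}{\alpha_I^2}+\frac\kappa{\varepsilon\alpha_I},\qquad\text{and hence}\qquad \alpha_I^2\lesssim\frac{s\ell}n+\frac{\kappa^2}{n^2\varepsilon^2}.$$

There are at most $n$ calls, so all succeed except with probability $3/n$. The error never exceeds $2B$. Therefore $\mathbb E\|\hat\theta-\theta^*\|^2\le\alpha_I^2+12B^2/n$. Since also $\alpha_I\le B$, the theorem follows. ∎

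### B.3 Proof of Theorem 4.5

We replace the finder in Algorithm 1. Clip all features to $[-1,1]$, which has no effect under Assumption 3.1. Let
$$\hat g=\frac1m\sum_ix_ir_i,\qquad \tau=\frac R{13\sqrt q},\qquad P=\lceil676K^2q+L^2\rceil.$$
Let $G$ be the $(P+1)$-st largest value of $|\hat g_j|$, or $0$ if $P\ge d$. Both $G$ and each $\hat g_j$ have sensitivity at most $2/m$. Take
$$m=\Big\lceil C\Big(\frac{q\ell}{R^2}+\frac{\sqrt{qPL}}{\varepsilon R}\Big)\Big\rceil.$$
For large $C$, we have $2/m\le\tau$, and the noise of Fact A.2 for $P+1$ queries is bounded by $\tau$. Draw independent noises $\zeta_0,\dots,\zeta_d$ and proceed as follows.

1. If $G+\zeta_0>2\tau$, return $0$.
2. Set to zero every entry $\hat g_j+\zeta_j$ of magnitude at most $5\tau$. Keep at most the $q$ largest remaining entries, and call the result $\tilde g$.
3. Return $\tilde g/\|\tilde g\|$ if $\|\tilde g\|\ge R/2$, and return $0$ otherwise.

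*Privacy.* Fix adjacent $D,D'$. If both have $G>3\tau$, both return $0$. Otherwise suppose $G(D)\le3\tau$, and let $S$ index the $P$ largest entries of $\hat g(D)$. Outside $S$, both batches have $|\hat g_j|\le4\tau$, so these entries are always set to zero. On both batches, the output is therefore the same function of the noisy answers to $G$ and $(\hat g_j)_{j\in S}$. Fact A.2 gives the privacy inequality for this pair.

*Success.* As in (9), $\|\hat g-g\|_\infty\le\tau/2$ except with probability $n^{-2}$. At most $676K^2q$ coordinates have $|g_j|>\tau/2$. Hence $G\le\tau$, and the first step does not return.

Every retained entry satisfies $|\tilde g_j-g_j|\le1.5\tau\le0.3|\tilde g_j|$, so $\langle\tilde g,g\rangle\ge0.7\|\tilde g\|^2$. A nonzero output thus has $\langle v,g\rangle\ge0.35R$.

The thresholded vector is within $6.5\tau$ of $g$ in every coordinate. So $\|g\|_{(q)}\ge R$ implies $\|\tilde g\|\ge R-6.5\tau\sqrt q=R/2$, and the output is nonzero.

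The argument of Section B.2 now applies with $\kappa^2=(s^2+sL^2)L$. Each call takes $O(md)$ operations. A nearest point of $\Theta$ is found in $O(d)$ operations by keeping the $s$ largest entries and rescaling if needed. ∎

### B.4 Proof of Theorem 4.6

In all three models, the laws of one record under $\theta$ and $\theta'$ have KL divergence at most $C\|\theta-\theta'\|^2$. They can also be coupled so that the features agree and the labels differ with probability at most $C\|\theta-\theta'\|$.

For bounded $n$, Le Cam's two-point bound gives a constant risk. We may therefore assume that $n$, and hence $d$, exceeds a large constant. We prove the three terms of (4) separately.

**A block prior.** Fix $1\le k\le s$ and $\tau\le B/\sqrt s$, and let $N=\lfloor\sqrt d\rfloor$. Form $\lfloor s/k\rfloor$ disjoint blocks, each made of $k$ groups of $N$ coordinates. In every group, choose one coordinate uniformly and independently, and give it the value $\tau$. The resulting parameter lies in $\Theta$.

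Fix one block and the values in all other blocks. Let $G$ be the set of coordinates chosen in this block. Let $P_G$ be the law of the estimator, and let $P_0$ be its law when this block is set to zero. Define the event
$$E_G=\{\|\hat\theta_{\rm block}-\tau\mathbf 1_G\|^2\le k\tau^2/16\}.$$
Write $p$ and $p_0$ for the averages over $G$ of $P_G(E_G)$ and $P_0(E_G)$.

If $E_G$ and $E_{G'}$ hold together, then $G$ and $G'$ differ in at most $k/8$ groups. Therefore
$$p_0\le2^kN^{-7k/8}\le N^{-k/2}.$$
If $p\le1/2$ for every block and every value of the other blocks, the Bayes risk is at least
$$\lfloor s/k\rfloor\,k\tau^2/32\ge s\tau^2/64.\tag{10}$$

**The term $s\ell/n$.** Take $k=s$. The data-processing inequality for KL divergence gives
$$p\cdot\tfrac s2\log N\le\log2+Cns\tau^2.$$
So $p\le1/2$ for $\tau^2=\min\{B^2/s,\ c\ell/n\}$, and (10) gives this term.

**The term $s\Psi/(n\varepsilon)^2$.** Couple the datasets behind $P_G$ and $P_0$. By Markov's inequality, they differ in at most $h=4Cn\tau\sqrt k$ labels with probability at least $3/4$. They always differ in at most $n$ labels. Group privacy gives
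$$p\le\tfrac14+e^{h\varepsilon}(p_0+n\delta).$$
Let $H=\min\{L,k\log N\}$. Since $n\delta\le e^{-L/2}$, we have $p_0+n\delta\le2e^{-H/2}$. Choose
$$\tau=\min\Big\{\frac B{\sqrt s},\ \frac{cH}{n\varepsilon\sqrt k}\Big\},$$
with $c$ small enough that $h\varepsilon\le H/4$. Then $p\le\frac14+2e^{-H/4}\le\frac12$.

Now take $k=\min\{s,\lceil L/\ell\rceil\}$. In the three cases $L\le\ell$, $\ell<L\le s\ell$ and $L>s\ell$, the ratio $H^2/k$ is at least a constant times $L^2$, $L\ell$ and $s\ell^2$, respectively. Thus $H^2/k\gtrsim\Psi$, and (10) gives this term.

**The term $s^2/(n\varepsilon)^2$.** We may assume $s\le n$, since otherwise the first term is already constant. Restrict attention to the first $s$ coordinates and put $\tau=B/\sqrt s$. Give $\theta$ the density
$$\varpi(\theta)=\prod_{j\le s}\tau^{-1}\cos^2\!\big(\pi\theta_j/(2\tau)\big)\quad\text{on }[-\tau,\tau]^s.$$
It satisfies $\mathbb E\|\nabla\log\varpi\|^2=\pi^2s/\tau^2$. Project the estimator onto this cube, and let $\mathcal E^2$ be its Bayes risk.

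Let $S_i$ be the score of record $i$. In the mean model, $S_i=y_i-\theta$. In the other two models, $S_i=e_ix_i$, where the residual $e_i$ has conditional mean zero and conditional variance at most $1$. Integration by parts in $\theta$ gives
$$s=\mathbb E\Big\langle\hat\theta-\theta,\ \nabla\log\varpi+\sum_iS_i\Big\rangle\le\frac{\pi s}B\,\mathcal E+\sum_i\mathbb E\langle\hat\theta-\theta,S_i\rangle.\tag{11}$$

Let $\hat\theta^{[i]}$ be the output after resampling the label $y_i$, given $\theta$ and the features. Then $\mathbb E\langle\hat\theta^{[i]}-\theta,S_i\rangle=0$. Condition on $\theta$ and both datasets. The function $\langle\cdot-\theta,S_i\rangle$ is bounded by $2B\|S_i\|$ on the cube. Applying Label-DP to its positive and negative parts and then taking expectations yields
$$\mathbb E\langle\hat\theta-\theta,S_i\rangle\le2\varepsilon\,\mathbb E|\langle\hat\theta^{[i]}-\theta,S_i\rangle|+4B\delta\,\mathbb E\|S_i\|.\tag{12}$$
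Here $\mathbb E\|S_i\|\lesssim\sqrt s$.

In the mean model, independence bounds the first expectation on the right of (12) by $\mathcal E$. In the other models, it is at most $\mathbb E|\langle\hat\theta-\theta,x_i\rangle|$, because the resampled dataset has the original law. A Label-DP output may depend arbitrarily on $x_i$, so we bound these terms together. With $X$ the $n\times s$ feature matrix,
$$\sum_i\mathbb E|\langle\hat\theta-\theta,x_i\rangle|\le\sqrt n\,\big(\mathbb E\|X\|_{\rm op}^2\big)^{1/2}\,\mathcal E.$$
Assumption 3.1(b) gives $\mathbb E\exp(\|Xv\|^2/(2\gamma))\le3^n$ for every unit $v$. Taking a $1/2$-net of the unit sphere with at most $5^s$ points, we get
$$\mathbb E\|X\|_{\rm op}^2\le8\gamma(s\log5+n\log3)\lesssim n.$$

Substituting into (11) gives
$$s\le C(s+n\varepsilon)\,\mathcal E+Cn\delta\sqrt s.$$
The last term is at most $s/2$ for large $n$. Hence $\mathcal E\gtrsim\min\{1,s/(n\varepsilon)\}$. The largest of the three lower bounds has the order of (4). ∎

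## Limitations

The optimal estimator is not computationally efficient. For BTL, a gap of at most $O(\log\log d)$ remains in an intermediate range of very small $\delta$. The results assume a linear reward, known bounds $s,B,\mu,\gamma$, and a sub-Gaussian condition stronger than the covariance condition of [1]. The constants are large and have not been optimized, and we report no experiments.
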